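\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Sleeping is Efficient throughout the \textsf{Local} Model:\\ Locality $T$ in Expected $O(\log T)$-rounds\\ Node-averaged Awake Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sleeping model} of distributed computing, a node pays only for the rounds in which it is awake. Chatterjee, Gmyr, and Pandurangan introduced the model and showed that a maximal independent set (MIS) can be computed while the average node is awake for $O(1)$ rounds. Constant bounds were later found for approximate matching and vertex cover, by arguments specific to those problems. The previous general-purpose algorithms have bounds that grow with the number of nodes $n$ or with the degree.

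We show that, when message size is unrestricted (the \textsf{Local} model), such bounds follow from locality alone. \emph{Every sequential greedy (\textsf{SLocal}) algorithm of locality $T\ge2$, and hence every $T$-round \textsf{Local} algorithm, can be simulated on every graph with expected node-averaged awake complexity $O(\log T)$.} The simulation is randomized, adds no error, and takes $(T\log n)^{O(1)}$ rounds with high probability. Thus every problem of constant sequential locality, including maximal matching, $(2\Delta-1)$-edge-coloring and distance-$2$ coloring, has expected node-averaged awake complexity $O(1)$. Every problem on a connected graph with a known diameter bound $D\ge2$ has expected node-averaged awake complexity $O(\log D)$. Maximum independent set, maximum matching, minimum vertex cover and minimum dominating set can be approximated within $1\pm\varepsilon$ in expectation with $O(\log(1/\varepsilon))$.

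We prove matching lower bounds on cycles, so the dependence on $T$ and on $\varepsilon$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many basic problems of distributed computing are easy for a sequential algorithm. To find an MIS, a maximal matching, or a coloring of the nodes or edges, one visits the nodes in any order and decides each by looking a constant number of hops around it. Ghaffari, Kuhn, and Maus~\cite{GKM} formalized such algorithms in the \textsf{SLocal} model, where the number of hops is called the \emph{locality}. Constant locality does not lead to a constant number of distributed rounds, even on average: MIS requires $\Omega(\sqrt{\log n/\log\log n})$ rounds for the average node~\cite{BGKO}. This paper shows that it does lead to a constant amount of energy for the average node.

\subsection{Energy considerations and the Sleeping model}

A battery-powered node spends energy whenever its radio is on, even if no message arrives. Chatterjee, Gmyr, and Pandurangan~\cite{CGP} therefore proposed to let nodes sleep and to count only their awake rounds. The average of this count over the nodes, the \emph{node-averaged awake complexity}, measures the total energy of the network. They proved that its expectation is $O(1)$ for MIS, with polylogarithmically many rounds overall. They closed by suggesting that the model should help with other problems under the same measure.

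\subsection{Model and Complexity Measures}\label{sec:model}

\paragraph{Sleeping Model.}
The network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes. Nodes have unique IDs from a polynomial range, know $n$, have private randomness, and are all awake in the first of a sequence of synchronous rounds. An awake node can compute, exchange messages with its awake neighbors, and choose its next awake round. A sleeping node cannot be woken by others, and messages addressed to it are lost. We use the \textsf{Local} version of the model: neither computation nor message size is bounded, and messages may contain real numbers.

\paragraph{Node-averaged Awake Complexity.}
The \emph{cost} of an execution is the number of awake rounds summed over all nodes. The expected node-averaged awake complexity is the expected cost divided by $n$, on the worst input. The \emph{round complexity} counts all rounds until the last node terminates. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$. We write $\log$ for $\log_2$, and $B_H(v,r)$ for the set of nodes within distance $r$ of $v$ in a graph $H$.

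\paragraph{Sequential Locality.}
In an \textsf{SLocal} algorithm of locality $T$~\cite{GKM}, every node has a state, which initially holds its ID, its neighbor list, its input and its random bits. The nodes are processed one at a time. Processing $v$ means reading the states in $B_G(v,T)$ and rewriting the state of $v$, which then includes its output. The algorithm must meet its error bound for every fixed order. A $T$-round \textsf{Local} algorithm is a special case. We always take $T\ge2$ and assume that the nodes know $T$.

\subsection{Which problems have $O(1)$-rounds node-averaged awake complexity?}

The MIS algorithm of~\cite{CGP} rests on the fact that a node with a neighbor in the independent set is finished. One bit from one neighbor settles its output, and no other node needs it afterwards. General greedy problems lack this property. In first-fit coloring, the color of a node depends on all its earlier neighbors. In distance-$2$ coloring, a finished node must still relay between its neighbors. This leads to the question that we answer:
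\begin{center}
\emph{How much energy does the average node need to solve a problem of locality $T$?}
\end{center}

\subsection{Our Contributions}

The answer is $\Theta(\log T)$, independently of the size and the degrees of the graph.

\begin{theorem}\label{thm:main}
Every \textsf{SLocal} algorithm of locality $T\ge2$ can be simulated in the sleeping \textsf{Local} model, on every graph, by a randomized algorithm with
\begin{itemize}
\item $O(\log T)$ node-averaged awake complexity (in expectation), and
\item $(T\log n)^{O(1)}$ round complexity (with high probability).
\end{itemize}
The simulation does not increase the error probability. In particular, it is always correct if the \textsf{SLocal} algorithm is deterministic.
\end{theorem}

Taking $T=O(1)$, $T=\log^{O(1)}n$ and $T=D$ gives the following.

\begin{corollary}\label{cor:main}
In the sleeping \textsf{Local} model, the expected node-averaged awake complexity is
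\begin{enumerate}
\item $O(1)$ for every problem of constant sequential locality, such as maximal matching, $(2\Delta-1)$-edge-coloring for maximum degree $\Delta$, and MIS and first-fit coloring of any fixed power of $G$;
\item $O(\log\log n)$ for every problem solvable in polylogarithmically many \textsf{Local} rounds;
\item $O(\log D)$ for every problem whose solution can be computed from the whole input, if $G$ is connected and the nodes know a bound $D\ge2$ on its diameter.
\end{enumerate}
In the first two cases the round complexity is polylogarithmic with high probability.
\end{corollary}

The main tool is a low-diameter decomposition with the same cost (Theorem~\ref{thm:decomp}). It also gives approximation schemes.

\begin{theorem}\label{thm:approx}
Let $0<\varepsilon\le1/2$. Maximum independent set, maximum matching, minimum vertex cover and minimum dominating set, all with nonnegative weights, have sleeping \textsf{Local} algorithms that always output a feasible solution, whose expected weight is within a factor $1\pm\varepsilon$ of the optimum. The expected node-averaged awake complexity is $O(\log(1/\varepsilon))$, and the round complexity is $(\varepsilon^{-1}\log n)^{O(1)}$ with high probability.
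\end{theorem}

Both awake bounds are optimal. Note that an MIS of the power graph $G^T$ has locality $T$, and that for $T=n$ this problem is leader election.

\begin{theorem}\label{thm:lower}
Consider randomized sleeping \textsf{Local} algorithms on the $n$-node cycle $G$ with IDs from $\{1,\dots,n^3\}$. The expected node-averaged awake complexity is
\begin{enumerate}
\item $\Omega(\log T)$ for computing an MIS of $G^T$ with error probability at most $1/100$, if $2\le T\le n$;
\item $\Omega(\log(1/\varepsilon))$ for each of the four tasks of Theorem~\ref{thm:approx} with unit weights, if $n\ge1/\varepsilon$ is a multiple of $6$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Problem & Earlier awake bound & This paper\\ \hline
Locality $T$ & $O(\log n)$, worst case \cite{BM} & $\Theta(\log T)$\\
The class \textsf{O-Local} & $O(\sqrt{\log n}\,\log^*n)$, worst case \cite{BFOR} & $O(1)$\\
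Every problem & $O(\log n)$, worst case \cite{BM} & $O(\log D)$\\
Approximate matching & $O(1)$, node-averaged, for fixed $\varepsilon$ \cite{GP22} & $\Theta(\log(1/\varepsilon))$\\
Dominating set & $O(\log\Delta)$, worst case, ratio $O(\log\Delta)$ \cite{JPP} & $\Theta(\log(1/\varepsilon))$, ratio $1+\varepsilon$\\ \hline
\end{tabular}
\caption{Our bounds are expected node-averaged bounds in the \textsf{Local} model. The algorithms of \cite{BM,BFOR} are deterministic, and those of \cite{GP22,JPP} use short messages.}
\label{tab}
\end{table}

Table~\ref{tab} summarizes the results. They have three limitations. First, they use long messages. A theorem of this generality must do so: with $O(\log n)$-bit messages, computing the diameter has node-averaged awake complexity $\Omega(n/\log n)$~\cite{DPR}. Second, our only bound on the awake time of the busiest node is the round complexity. Third, the absolute constants, including the exponent in the round complexity, are very large, and we have not tried to reduce them.

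\subsection{Comparison with Related Work}

Ghaffari and Portmann~\cite{GP22} improved the round complexity of~\cite{CGP} to $O(\log n)$ and obtained constant node-averaged bounds for $(1+\varepsilon)$-approximate matching and $(2+\varepsilon)$-approximate vertex cover. They also asked about maximal matching. These algorithms use short messages, and for MIS itself they remain preferable to ours. The worst-case awake complexity of MIS is $O(\log\log n)$~\cite{DMP,GP23}.

The closest general results concern worst-case awake complexity. Barenboim and Maimon~\cite{BM} solve every decidable problem with $O(\log n)$ awake rounds. For \textsf{O-Local}, a class of greedy problems of locality one, they obtain $O(\log\Delta+\log^*n)$, and Balliu, Fraigniaud, Olivetti, and Rabie~\cite{BFOR} obtain $O(\sqrt{\log n}\,\log^*n)$. Worst-case lower bounds of $\Omega(\log n)$ are known for broadcast and other global problems~\cite{CDHHLP,AMP}, and a node-averaged one for deterministic leader election on rings~\cite{BM}. Our lower bound uses an idea of Chang et al.~\cite{CDHHLP}, that a node which knows little blocks information from crossing it. We use a different count in order to bound the average.

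Our algorithm borrows several ideas. The pattern of recursing on a sample, pruning, and recursing on what is left appears in~\cite{CGP} and, for spanning forests, in the algorithm of Karger, Klein, and Tarjan~\cite{KKT}. The proof of our Pruning Lemma ends with the one-element exchange argument of G\"artner and Welzl~\cite{GW}. The contraction step comes from the spanners of Baswana and Sen~\cite{BS} and Pettie~\cite{Pettie}. We also use the exponential shifts of Miller, Peng, and Xu~\cite{MPX}, and random levels similar to those in parallel connectivity algorithms~\cite{BDELM,LTZ}. Simulating sequential algorithms on a decomposition is standard~\cite{LS,GKM}. What is new is a way to compute the decomposition at total cost $O(n\log T)$.

\section{Challenges and High-level overview}

Suppose that we can partition the graph into clusters so that the radius-$2T$ balls of half of the nodes lie inside single clusters. Each cluster can then run the sequential algorithm on its interior, half of the nodes terminate, and we repeat on the others. The costs form a geometric series. So the task is to compute one such partition at cost $O(n\log T)$.

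Communication within a rooted tree costs $O(1)$ awake rounds per node, whatever its height. It is therefore natural to grow trees by repeated merging. The difficulty is that after each merge the trees must find out again which of them are adjacent. In an expander, this wakes a constant fraction of the nodes, and the number of merging steps grows with $n$.

The procedure \textsc{Sparsify} avoids this. It solves its task recursively on a small random sample while the other nodes sleep. These nodes then wake up briefly to test whether the result already accounts for their edges. The \emph{Pruning Lemma} shows that after two such recursive calls few nodes fail the test, and a third call handles them. The outcome is a small \emph{backbone} that connects the roots of adjacent trees. All later work takes place on the backbone.

Merging alone is not enough, because a long path has no small backbone and must be cut. The procedure \textsc{Carve} decides where to cut. In slowly growing regions it produces final clusters, which we call \emph{closed}. It covers the rest of the graph by very few \emph{open} trees, which go to \textsc{Sparsify}. A direct implementation would keep every node awake for $T^{O(1)}$ rounds. To reach $O(\log T)$, we first run a merging process after which almost every node either belongs to one of very few trees or has all its neighbors in its own tree. Only the exceptional nodes, and short paths between them, stay awake for long.

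We alternate the two procedures on rapidly shrinking node sets. One difficulty remains: a short path in the graph may correspond to a long walk in the backbone, and a long walk is likely to be cut. However, all but a short part of such a walk lies in a much smaller subset of the backbone. We \emph{pin} this subset, forcing it to stay open, so that only the short part can cause a cut.

\section{The Sleeping Decomposition Algorithm}\label{sec:alg}

A \emph{fragment} is a rooted tree in $G$ whose nodes know their root, parent, children and depth. Its \emph{height} is the largest number of nodes on a path to the root. Consider disjoint fragments with a known height bound $R$. By scheduling nodes according to depth, each root can collect any information from its fragment and send back any reply, in $O(R)$ rounds and with $O(1)$ awake rounds per node~\cite{BM}. We call this operation, together with a round of communication between neighbors, an \emph{exchange}. Every step below has a time slot of predetermined length, so a node that skips a step knows when to wake up. Ties are broken by IDs, and edges are ordered by the IDs of their endpoints.

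We fix the constants $q=2^{-544}$ and $a=500/q$, and a sufficiently large integer constant $t^*$.

\paragraph{Building the backbone.}
The input is a family of disjoint fragments of height at most $R$, where $R\ge6$. Let $K\ge0$ be the least integer with $(3/2)^K\ge\log n$, and put
\[
x_d=R^{2(3/2)^d}\qquad(0\le d\le K).
\]
Algorithm~\ref{alg:sparsify} receives a depth $d$, a family $\cA$ of disjoint fragments, and a set $F$ of edges, each joining two different fragments of $\cA$. The initial call has depth $0$ and receives all edges of $G$ between different input fragments. Each node has independent coins for each position in the recursion tree.

\begin{algorithm}[ht]
\caption{$\textsc{Sparsify}(d,\cA,F)$}\label{alg:sparsify}
\begin{enumerate}
\item If $d<K$, each root \emph{marks} its fragment with probability $1/x_d$. If $d=K$, nothing is marked.
\item An unmarked fragment that has an $F$-edge to a marked fragment \emph{selects} the smallest such edge and attaches itself along it. Every other unmarked fragment selects its smallest $F$-edge to each fragment to which it has one, and \emph{retires}. If $d=K$, return.
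\item Let $\cA'$ consist of the marked fragments, each keeping its root and enlarged by the fragments attached to it. Let $F'$ be the set of edges of $F$ that join different fragments of $\cA'$.
\item Each node in a fragment of $\cA'$ joins the sample $S$ with probability $1/x_d$.
\item Call $\textsc{Sparsify}(d+1,\cA',F_c)$ for $c=1,2,3$ in turn, where
\begin{itemize}
\item $F_1$ has the edges of $F'$ with both endpoints in $S$;
\item $F_2$ has those with exactly one endpoint in $S$ that the first call does not cover;
\item $F_3$ has those with no endpoint in $S$ that neither of the first two calls covers.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{definition}\label{def:cover}
Let $e$ be an edge of $G$, not necessarily in $F$, between different fragments $A_1,A_2\in\cA$. The call \emph{covers} $e$ if (i) an edge selected in its Step~2 joins $A_1$ and $A_2$, or (ii) $A_1$ and $A_2$ lie in the same fragment of $\cA'$, or (iii) they lie in different fragments of $\cA'$ and one of the three recursive calls covers $e$.
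\end{definition}

The \emph{connector} of a selected edge is the path formed by the edge and the tree paths from its endpoints to their roots in $\cA$. Its depth is the depth of the call. For $\lambda\ge1$, let $Y(\lambda)$ be the set of nodes on connectors whose depth $d$ satisfies $3^d\ge\lambda$. These sets are the output. They shrink as $\lambda$ grows, and $Y(1)$ is the backbone. The proof of Lemma~\ref{lem:backbone} specifies which nodes are awake in each call.

\paragraph{Deciding where to cut.}
Algorithm~\ref{alg:carve} receives a set $W\subseteq V$, a set $Q\subseteq W$ of \emph{pinned} nodes, and an integer $t\ge t^*$. Its parameters are
\[
R=t^a,\qquad \beta=\frac1{6t^2},\qquad \rho=\frac{11\ln R}{\beta},\qquad r=\lceil2\rho+2t+1\rceil,
\]
and the least even integer $j$ with $8^j\ge R$. Thus $j=O(\log t)$. Since $t^*$ is large, $r\le t^3$ and $6^j+r\le R$.

\begin{algorithm}[ht]
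\caption{$\textsc{Carve}(W,Q,t)$}\label{alg:carve}
\begin{enumerate}
\item Make every node of $G[W\setminus Q]$ a fragment of \emph{level} $0$. Repeat $j$ times:
\begin{enumerate}
\item Each root raises the level of its fragment by one with probability $q$.
\item Each fragment that is adjacent to a fragment of higher level \emph{hooks}, by one edge, to an adjacent fragment of the highest level.
\item Fragments connected by hooks merge. The result takes the root and level of its only member that did not hook.
\end{enumerate}
A resulting fragment is \emph{large} if its level is at least $j/16$ or it has more than $R^{11}$ nodes, and \emph{small} otherwise. Let $U$ be the set of nodes in small fragments.
\item Each $x\in U$ draws an exponential random variable $\delta_x$ of rate $\beta$. The \emph{sources} are the nodes of $W\setminus U$ and the nodes $x\in U$ with $\delta_x>\rho$. Set $s_x=r$ for sources and $s_x=\delta_x$ for the other nodes.
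\item The \emph{center} of $y\in W$ is the node $x\in W$ with the largest \emph{value} $s_x-\dist_{G[W]}(x,y)$. The nodes with center $x$ form a shortest-path tree rooted at $x$.
\item Trees whose centers lie in the same large fragment are joined using the edges and root of that fragment. An output fragment is \emph{open} if its root is a source, and \emph{closed} otherwise.
\end{enumerate}
\end{algorithm}

The last stage uses a simpler variant, $\textsc{Finish}(W,t)$. It skips Step~1, takes $U=W$ and $\rho=\ln(nt)/\beta$, defines $r$ from this $\rho$ by the formula above, and declares all its trees closed. All nodes of $W$ stay awake for its $O(r)=O(t^2\log(nt))$ rounds.

\paragraph{The decomposition.}
Given $T\ge2$, put
\[
t_0=\max\{4T,t^*\},\qquad R_i=t_i^a,\qquad t_{i+1}=R_i^2,
\]
and let $L\ge1$ be the least index with $t_{L-1}>4\log^3n$. Algorithm~\ref{alg:decompose} assigns a \emph{host} $h(v)$ to each $v\in W$. Nodes with the same host form a \emph{cluster}. A cluster need not be connected. Only the nodes of $W_i$ wake up during stage $i$.

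\begin{algorithm}[ht]
\caption{$\textsc{Decompose}(W,T)$}\label{alg:decompose}
\begin{enumerate}
\item Set $W_0=W$ and $Q_0=\emptyset$.
\item In stage $i=0,\dots,L-1$, run $\textsc{Carve}(W_i,Q_i,t_i)$. Run \textsc{Sparsify} on the open fragments, with height bound $R_i$, to obtain sets $Y_i(\cdot)$. Set
\[
W_{i+1}=\{\text{roots of open fragments}\}\cup Y_i(1),\qquad Q_{i+1}=\bigcup_{k\le i}Y_k(t_i).
\]
\item In stage $L$, run $\textsc{Finish}(W_L,t_L)$.
\item For $v\in W$, let $\pi_0(v)=v$. If the stage-$i$ fragment containing $\pi_i(v)$ is open, its root is $\pi_{i+1}(v)$. If it is closed, its root is $h(v)$.
\end{enumerate}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{The Pruning Lemma and the backbone}

Every call of \textsc{Sparsify} covers all edges of its input $F$. Indeed, an edge at a retiring fragment satisfies (i) of Definition~\ref{def:cover}, and any other edge of $F\setminus F'$ satisfies (ii). An edge of $F'$ is covered by one of the first two recursive calls or is an input to the third, so it satisfies (iii) by induction. At depth $K$ all fragments retire.

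The \emph{history} of a call lists the fragments, and the edges that each of them selects, in the call and all its descendants. The history determines which edges are covered. We first show that it does not depend on edges that are never selected.

\begin{lemma}\label{lem:stable}
Fix $d$, $\cA$ and all coins. If $F^-\subseteq F$ contains every edge selected in the history of the call on $F$, then the call on $F^-$ has the same history.
\end{lemma}
\begin{proof}
We use induction on $K-d$. A fragment that attaches itself under $F$ still has its smallest edge to a marked fragment. A fragment that retires under $F$ still has no edge to a marked fragment, and still has its smallest edge to each neighbor. So Step~2 and $\cA'$ are unchanged, and $F'$ becomes $F'\cap F^-$.

Now take $c=1,2,3$ in turn. The earlier recursive calls have unchanged histories, so they cover the same edges as before. Hence call $c$ receives $F_c\cap F^-$. This set contains all edges selected in the history of the call on $F_c$, and the induction hypothesis applies.
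\end{proof}

Consider a call of depth $d<K$, and fix its input and all coins except those that define its sample $S$. Let $X(S)$ be the set of nodes outside $S$ that are endpoints of edges in $F_2\cup F_3$. Let $\Gamma(S)$ be the set of endpoints of the edges selected in the histories of the first two recursive calls.

\begin{lemma}[Pruning Lemma]\label{lem:pruning}
$\E|X(S)|\le x_d\cdot\E|\Gamma(S)|$.
\end{lemma}
\begin{proof}
Let $v\notin S$ and $S^+=S\cup\{v\}$, and suppose that $v\notin\Gamma(S^+)$. We show that $v\notin X(S)$.

The set $F_1(S)$ is obtained from $F_1(S^+)$ by deleting the edges at $v$, none of which is selected. By Lemma~\ref{lem:stable}, the first call has the same history under $S$ and $S^+$. In particular it covers all edges of $F'$ between $v$ and $S$, since these belong to $F_1(S^+)$. So $F_2(S)$ has no edge at $v$.

It follows that $F_2(S)$ is obtained from $F_2(S^+)$ by deleting the edges at $v$. By Lemma~\ref{lem:stable}, the second call also has the same history under $S$ and $S^+$. Under $S^+$, the first two calls cover every edge of $F'$ that has an endpoint in $S^+$, and thus every edge of $F'$ at $v$. They do so under $S$ as well. So $F_3(S)$ has no edge at $v$, and $v\notin X(S)$.

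Since nodes are sampled independently, we conclude that
\[
\Pr[v\in X(S)]\le\Pr[v\in\Gamma(S\cup\{v\})]=\Pr[v\in\Gamma(S)\mid v\in S]\le x_d\Pr[v\in\Gamma(S)].
\]
Summing over $v$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:backbone}
Run \textsc{Sparsify} on $N$ disjoint fragments of height at most $R$ that have $m$ nodes in total.
\begin{enumerate}
\item The roots of any two adjacent fragments are joined by a walk in $G[Y(1)]$ that, for every $\lambda\ge1$, has at most $6\lambda R$ edges with an endpoint outside $Y(\lambda)$.
\item $\E|Y(\lambda)|=O(NR^5\,2^{-\lambda^{1/3}})$, and $Y(\lambda)=\emptyset$ if $\lambda>4\log^3n$.
\item The expected cost is $O(m+NR^4)$ and the number of rounds is $O(R\log^6n)$. Each node learns which of the sets $Y(\lambda)$ contain it.
\end{enumerate}
\end{lemma}
\begin{proof}
Attaching at most triples the height. So fragments at depth $d$ have height at most $3^dR$, and connectors of depth $d$ have at most $2\cdot3^dR$ nodes.

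\emph{Part 1.} If a call of depth $d$ covers an edge, then the roots of the two fragments are joined by a walk made of at most two connectors of each depth $d,\dots,K$. This is immediate in cases (i) and (ii) of Definition~\ref{def:cover}. In case (iii), extend the walk of the recursive call by at most one connector at each end. Apply this to the initial call. The connectors with $3^d\ge\lambda$ lie in $Y(\lambda)$, and the others have at most $\sum_{3^d<\lambda}4\cdot3^dR\le6\lambda R$ edges.

\emph{Part 2.} An input root is still a root in a given call of depth $d$ exactly when it was marked in all $d$ ancestors of that call. So the expected number of fragments in the call is
\[
\frac{N}{x_0\cdots x_{d-1}}=\frac{NR^4}{x_d^2}.
\]
The coins of a call are independent of its input. If $d<K$, a fragment with $F$-edges to $g$ other fragments selects at most $1+g(1-1/x_d)^g\le x_d$ edges in expectation. If $d=K$, it selects at most $n\le x_K$ edges. Hence
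\begin{equation}\label{eq:selected}
\E[\text{number of edges selected in Step 2 of a given call of depth }d]\le NR^4/x_d.
\end{equation}
There are $3^d$ calls of depth $d$, so $\E|Y(\lambda)|\le2NR^5\sum_{3^d\ge\lambda}9^d/x_d$. If $3^d\ge\lambda$, then $(3/2)^d\ge\lambda^{1/3}$, and so $x_d\ge2^{(3/2)^d}\cdot2^{\lambda^{1/3}}$. The bound follows because $\sum_d9^d2^{-(3/2)^d}$ converges. Finally, $3^K\le(3/2)^{3K}\le4\log^3n$.

\emph{Part 3.} The \emph{ports} of a call are the endpoints of its input edges. A node is \emph{active} in the call if it lies on the tree path from a port to its root. Only active nodes wake up; the others belong to fragments only for the analysis. Attaching edges join ports, so the active nodes in a fragment of $\cA'$, if there are any, form a subtree that contains its root. Consequently the active nodes of a recursive call are active in its parent. With $O(1)$ exchanges on these subtrees, the active nodes perform Steps 1--4, compute their parents and depths in $\cA'$, and notify the nodes on connectors. Once the ports know $F_c$, one more exchange tells each active node whether to sleep through call $c$.

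To test covering, give each $A\in\cA$ a set called its \emph{label}. The label contains the edges selected in Step~2 that touch $A$. If $A$ lies in some $A'\in\cA'$, it also contains the root of $A'$ and all elements of the labels of $A'$ in the three recursive calls. Each element is tagged with the position of the call that created it. By induction on Definition~\ref{def:cover}, an edge between two fragments is covered exactly when their labels intersect. A fragment without ports shares no element with another fragment, so its label may be taken to be empty. After each recursive call, the roots of $\cA'$ broadcast their labels from that call to the active nodes, and neighboring ports compare them. This determines $F_2$ and $F_3$, and lets the roots of $\cA$ assemble their own labels.

Thus, outside its recursive calls, a call of depth $d$ takes $O(3^dR)$ rounds and costs $O(1)$ per active node. The total number of rounds is $O(9^KR)=O(R\log^6n)$, and the initial call costs $O(m)$.

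Since $x_{d+1}\ge6x_d$, inequality~\eqref{eq:selected} shows that the whole history of a call of depth $d+1$ has at most $2NR^4/x_{d+1}$ selected edges in expectation. So $\E|\Gamma(S)|\le8NR^4/x_{d+1}$ in a call of depth $d$. The ports of each of its recursive calls lie in $S\cup X(S)$. Put $M=m+NR^4$. By the Pruning Lemma, their expected number is at most
\[
\frac m{x_d}+\frac{8NR^4x_d}{x_{d+1}}\le\frac{8M}{\sqrt{x_d}}=8M\,R^{-(3/2)^d}.
\]
There are $3^{d+1}$ calls of depth $d+1$, and each port activates at most $3^{d+1}R$ nodes. The expected cost of all recursive calls is therefore
\[
O(M)\sum_{d\ge0}9^{d+1}R^{1-(3/2)^d}=O(M).\qedhere
\]
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:carve}}

During Step~1 of \textsc{Carve}, call a node \emph{enclosed} if all its neighbors in $G[W\setminus Q]$ lie in its own fragment. Let $Z$ be the set of nodes of $U$ that are not enclosed at the end of that step.

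\begin{lemma}\label{lem:grow}
Step~1 costs $O(|W|\log t)$, takes $t^{O(1)}$ rounds, and produces fragments of height at most $6^j$. The expected number of large fragments is at most $2|W|R^{-11}$, and $\E|Z|\le|W|t^{-10}$.
\end{lemma}
\begin{proof}
\emph{Height and cost.} We claim that after $i$ iterations a fragment of level $\ell$ has height at most $2^\ell3^i$. Raising levels preserves this bound. Levels increase strictly along hooks, so after the next merge a path to a root of level $\ell$ has at most $2^\ell3^i+\sum_{\ell'<\ell}2\cdot2^{\ell'}3^i\le2^\ell3^{i+1}$ nodes. This proves the claim, and levels never exceed $j$.

Steps (a) and (b) take $O(1)$ exchanges. For Step~(c), reserve a window of $O(6^j)$ rounds for each level, in decreasing order of level. In its window, a fragment uses its old tree to install the new root, level, parents and depths. Its nodes announce these in the last round of the window. The endpoint of a hook wakes up for the announcement of its target, so its fragment has the required information when its own window begins. Each node is awake $O(1)$ times per iteration.

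\emph{Large fragments.} A final root was a root throughout, and its level is the number of successes among its own $j$ coins. There are at least $j/16$ successes with probability at most $2^jq^{j/16}=8^{-11j}\le R^{-11}$. In addition, at most $|W|R^{-11}$ fragments have more than $R^{11}$ nodes.

\emph{The set $Z$.} Fix a node $v$, and let $A$ be its current fragment and $\ell$ the level of $A$. Put $\Phi=0$ if $v$ is enclosed and $\Phi=(1-q/2)^\ell$ otherwise. Then $\Phi$ never increases. We show that two iterations multiply it by at most $1-q/4$ in expectation. Let $\mathcal N$ be the set of other fragments within distance two of $A$ in the adjacency graph of the fragments.

Suppose first that $\mathcal N$ contains a fragment of level above $\ell$, or more than $1/q$ fragments of level $\ell$. With probability at least $1/2$, some member of $\mathcal N$ has level above $\ell$ after Step~(a). Steps (b) and (c) raise each fragment to at least the level that any of its neighbors had. So after two iterations the level of $v$ exceeds $\ell$, and $\Phi$ has been multiplied by at most $1-q/2$.

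Otherwise, with probability at least $q(1-q)^{1/q}\ge q/4$, the level of $A$ is raised and no level-$\ell$ member of $\mathcal N$ is raised. Then $A$ is higher than all members of $\mathcal N$. All neighbors of $A$ hook to it, and $\Phi$ becomes $0$.

At the end, therefore, $\E\Phi\le(1-q/4)^{j/2}\le e^{-qj/8}$. If $v\in Z$, then $\Phi\ge(1-q/2)^{j/16}\ge e^{-qj/16}$. By Markov's inequality and $j\ge(a/3)\log t$, we get $\Pr[v\in Z]\le e^{-qj/16}\le t^{-10}$.
\end{proof}

The next definition describes what becomes of a ball after several stages. Edges of a walk are always counted with multiplicity.

\begin{definition}
A \emph{$(t,Q)$-bundle} is a family of walks in $G[W]$ with a common first node, each of which has at most $t$ edges with an endpoint outside $Q$. It is \emph{preserved} if its nodes all lie in one closed fragment or all lie in open fragments.
\end{definition}

\begin{lemma}\label{lem:carve}
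$\textsc{Carve}(W,Q,t)$ partitions $W$ into fragments of height at most $R=t^a$, such that:
\begin{enumerate}
\item Every node of $Q$ is the root of an open fragment, and the expected number of other open fragments is at most $3|W|R^{-11}$.
\item Every fixed $(t,Q)$-bundle is preserved with probability at least $1-1/t$.
\item The expected cost is $O(|W|\log t)$ and the number of rounds is $t^{O(1)}$.
\end{enumerate}
$\textsc{Finish}(W,t)$ puts every fixed $(t,\emptyset)$-bundle in one fragment with probability at least $1-2/t$.
\end{lemma}
\begin{proof}
Distances refer to $G[W]$. Each source is its own center, because $r>\rho$. The value of the center $x$ of a node $y$ is at least $s_y\ge0$, so $\dist(x,y)\le r$. All nodes on a shortest path from $y$ to $x$ have center $x$, since a candidate that beats $x$ at one of them also beats $x$ at $y$. So Step~3 is well defined, and all nodes of such a path other than $x$ lie in $U$. The output fragments have height at most $6^j+r\le R$.

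\emph{Part 1.} Pinned nodes are sources and belong to no large fragment. Every other open fragment comes from a large fragment or from a node with $\delta_x>\rho$. Now use Lemma~\ref{lem:grow} and $\Pr[\delta_x>\rho]=R^{-11}$.

\emph{Part 2.} Condition on Step~1. Let $v$ be the first node of the bundle, and let $C=B_{G[W]}(v,\rho+t)$.

The bundle is preserved whenever $C$ contains a source. Indeed, the distance to the nearest source changes by at most one along an edge, and does not change along an edge inside $Q$. So every node of the bundle has a source within distance $\rho+2t$. That source has value at least $r-\rho-2t>\rho$ and beats all nodes that are not sources.

We may therefore assume that $C\subseteq U$. Then every walk of the bundle has length at most $t$, for otherwise its first $t+1$ edges would all have an endpoint outside $Q$. Condition on all $\delta_x$ with $x\notin C$. Let $\eta$ be the largest value at $v$ of a source outside $C$, or $-\infty$ if there is none. For $x\in C$, put $\mu_x=\delta_x-\dist(x,v)$. For all real $z$ and all $w\ge0$,
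\begin{equation}\label{eq:memoryless}
\Pr[\mu_x>z+w]\ge e^{-\beta w}\Pr[\mu_x>z].
\end{equation}
Apply \eqref{eq:memoryless} with $z=\max_{x'\ne x}\mu_{x'}$ and $w=2t$, and sum over $x$. This shows, as in~\cite{MPX}, that the largest $\mu_x$ exceeds all others by more than $2t$, except with probability $2\beta t$. Next, condition on the set of $x$ with $\mu_x\ge\eta-2t$. If it is nonempty, apply \eqref{eq:memoryless} with $w=4t$ to one of its members. This shows that $|\max_x\mu_x-\eta|\le2t$ has probability at most $4\beta t$. The two exceptional events have total probability at most $6\beta t=1/t$.

Suppose that neither occurs and that $C$ contains no source. A node outside $C$ that is not a source has negative value at all nodes of the bundle, so it is not the center of any of them. Every value changes by at most $t$ between $v$ and a node of the bundle. If $\max_x\mu_x>\eta+2t$, the maximizer is therefore the center of all nodes of the bundle. If $\max_x\mu_x<\eta-2t$, all their centers are sources. In both cases the bundle is preserved.

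The same argument applies to \textsc{Finish}, where a source exists with probability at most $ne^{-\beta\rho}=1/t$. This proves the last statement of the lemma.

\emph{Part 3.} The \emph{record} of a small fragment lists its nodes, their values $\delta_x$, their neighbors, and the roots and depths of their neighbors in $W\setminus U$. After $O(1)$ exchanges, all its nodes know the record. To find its center, a node $y\in U$ only has to compare paths of length at most $r$ that stay in $U$ except possibly at their last node. So it suffices that $y$ learn the records of all fragments that meet $B_{G[U]}(y,r)$.

The root of each small fragment $A$ forms an auxiliary graph on $Z\cap A$, joining two nodes if their distance in $G[A]$ is at most $r$. For each $k\ge1$, every graph on $z$ nodes has a subgraph with $O(z^{1+1/k})$ edges that increases distances by a factor $O(k)$~\cite{ADDJS}. As $|A|\le R^{11}$, the choice $k=\lceil11\log R\rceil$ gives $O(|Z\cap A|)$ edges and factor $O(\log t)$. The root replaces each of these edges by a path of length at most $r$ in $G[A]$. It appoints the nodes of these paths and of $Z\cap A$ as \emph{relays}. There are $O(r|Z|)$ relays in total.

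The relays stay awake for $O(r^2\log t)$ rounds and flood all records. Consider a path of length at most $r$ in $G[U]$ between two different fragments. It has at most $r$ edges between fragments, and their endpoints are in $Z$. The part between two consecutive such edges can be replaced by a path of $O(r\log t)$ relays. Hence the record of the last fragment reaches the first. With $O(1)$ further exchanges, all nodes learn the records that they need and set up the output fragments. By Lemma~\ref{lem:grow} and $r\le t^3$, the flooding has expected cost $O(r^3\log t\cdot\E|Z|)=O(|W|)$.
\end{proof}

\subsection{Correctness and complexity of Algorithm~\ref{alg:decompose}}

The calls of \textsc{Carve} are legal: by Lemma~\ref{lem:carve}(1), we have $Q_{i+1}\subseteq Q_i\cup Y_i(1)\subseteq W_{i+1}$. Moreover $W_{i+1}\subseteq W_i$, and $Q_L=\emptyset$ by Lemma~\ref{lem:backbone}(2).

\begin{lemma}\label{lem:padding}
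For each $v\in W$, all nodes of $B_{G[W]}(v,T)$ have the same host with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
Let $\cP_0$ contain a shortest path from $v$ to each node $u$ of the ball. If $\cP_i$ is defined and all its nodes lie in open fragments of stage $i$, define $\cP_{i+1}$ by changing each walk as follows. Replace each node by the root of its fragment. Keep every edge with both endpoints in $Q_i$; these endpoints are their own roots. Replace every other edge by the walk of Lemma~\ref{lem:backbone}(1), or delete it if its endpoints are in the same fragment. Then $\cP_{i+1}$ consists of walks in $G[W_{i+1}]$ from $\pi_{i+1}(v)$ to the nodes $\pi_{i+1}(u)$.

We prove by induction that $\cP_k$, if defined, is a $(t_k,Q_k)$-bundle. This is clear for $k=0$. For $k\ge1$, call an edge \emph{exposed} if it has an endpoint outside $Q_k$. A walk of $\cP_0$ has at most $T$ exposed edges. For $i<k$, the step from $\cP_i$ to $\cP_{i+1}$ replaces at most $t_i$ edges of each walk, by the induction hypothesis. Each replacement has at most $6t_{k-1}R_i$ exposed edges, because $Y_i(t_{k-1})\subseteq Q_k$. So the number of exposed edges in a walk of $\cP_k$ is at most
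\[
T+6k\,t_{k-1}^2R_{k-1}\le7t_{k-1}^3R_{k-1}\le R_{k-1}^2=t_k.
\]

The family $\cP_i$ is determined before stage $i$. By Lemma~\ref{lem:carve}, the probability that some $\cP_i$ is defined and not preserved is at most $\sum_i2/t_i\le4/t_0\le1/T$. If this does not happen, then some $\cP_i$ lies in one closed fragment, since stage $L$ has no open fragments. The root of this fragment is the host of the whole ball.
\end{proof}

\begin{lemma}\label{lem:sizes}
Let $N_i$ be the number of open fragments of stage $i<L$. Then $\E N_i\le4|W|R_i^{-11}$ and $\E|W_{i+1}|=O(|W|\,t_{i+1}^{-3})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:carve}(1), $\E N_i\le\E|Q_i|+3|W|R_i^{-11}$. We have $Q_0=\emptyset$. For $i\ge1$, Lemma~\ref{lem:backbone}(2) and induction give
\[
\E|Q_i|=O\Bigl(2^{-t_{i-1}^{1/3}}\sum_{k<i}R_k^5\,\E N_k\Bigr)=O\bigl(|W|\,2^{-t_{i-1}^{1/3}}\bigr),
\]
where the hidden constant does not depend on $i$ or $t^*$. Since $R_i=t_{i-1}^{2a^2}$ and $t_{i-1}\ge t^*$, this is at most $|W|R_i^{-11}$ when $t^*$ is large enough. This proves the first bound. Then $\E|W_{i+1}|=O(R_i^5\,\E N_i)=O(|W|R_i^{-6})$, and $R_i^6=t_{i+1}^3$.
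\end{proof}

\begin{theorem}\label{thm:decomp}
Let $W\subseteq V$ and $T\ge2$. In the sleeping \textsf{Local} model, $\textsc{Decompose}(W,T)$ wakes only nodes of $W$, has expected cost $O(|W|\log T)$, and takes a fixed number $(T\log n)^{O(1)}$ of rounds. Each node is within distance $(T\log n)^{O(1)}$ of its host, and each ball $B_{G[W]}(v,T)$ lies in one cluster with probability at least $1-1/T$. Within the same bounds on cost and rounds, every node can send a message to its host and receive a reply.
\end{theorem}
\begin{proof}
The statement about balls is Lemma~\ref{lem:padding}. By Lemmas~\ref{lem:backbone} and~\ref{lem:carve}, stage $i<L$ has expected cost $O(\E|W_i|\log t_i+R_i^4\,\E N_i)$. By Lemma~\ref{lem:sizes}, this is $O(|W|\log T)$ for $i=0$, and the sum over $i\ge1$ is $O(|W|)$. Stage $L$ has expected cost $O(\E|W_L|\,t_L^2\log(nt_L))=O(|W|)$, because $t_L\ge\log n$.

The choice of $L$ gives $t_L\le\max\{t_0,4\log^3n\}^{4a^2}$. The number of rounds and the sum of the height bounds of all stages are both $t_L^{O(1)}=(T\log n)^{O(1)}$.

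To reach the hosts, collect the messages at the roots of the fragments of stages $0,1,\dots,L$ in turn. Roots of open fragments pass on what they have received. The replies, which also tell each node its host, travel through the stages in reverse order. This costs $O(\sum_i|W_i|)$, which is $O(|W|)$ in expectation.
\end{proof}

\subsection{Simulating sequential algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cS$ be the \textsf{SLocal} algorithm. We proceed in phases $k=0,1,\dots$. Let $V_k$ be the set of nodes that have not terminated before phase $k$, so that $V_0=V$. Each node stores its current state in $\cS$. We maintain the invariant
\[
B_G(u,T)\subseteq V_k\quad\text{for every unprocessed node }u.
\]
In phase $k$, run $\textsc{Decompose}(V_k,2T)$. Each node sends to its host its state and its neighbor lists in $G$ and in $G[V_k]$. From these lists, a host can tell which balls of either graph lie in its cluster. It processes, in order of ID, all unprocessed nodes $u$ for which $B_G(u,T)$ lies in its cluster, and it returns the new states. It also tells a node $w$ to terminate if $B_{G[V_k]}(w,2T)$ lies in its cluster.

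Suppose that $u$ remains unprocessed. Then $B_G(u,T)$ meets at least two clusters. For each $w\in B_G(u,T)$, the invariant gives $B_G(u,T)\subseteq B_{G[V_k]}(w,2T)$, so $w$ does not terminate. Thus the invariant is maintained. In particular, only processed nodes terminate.

Within a phase, different hosts read and write disjoint sets of states. The result is therefore an execution of $\cS$ in which nodes are ordered by phase, then by host, then by ID. This order is independent of the random bits of $\cS$, so the error probability does not increase.

By Theorem~\ref{thm:decomp}, every node $w$ satisfies
\begin{equation}\label{eq:survive}
\Pr[w\in V_k]\le(2T)^{-k}.
\end{equation}
So the expected cost is $\sum_kO(\E|V_k|\log T)=O(n\log T)$. With high probability there are $O(\log n)$ phases, each of $(T\log n)^{O(1)}$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $T=\lceil2/\varepsilon\rceil$. For independent set and matching, run $\textsc{Decompose}(V,T)$, and call a node \emph{interior} if all its neighbors are in its cluster. Interior nodes of different clusters are not adjacent, so the hosts can together compute an optimal solution in the subgraph induced by all interior nodes. Each node and each edge belongs to this subgraph with probability at least $1-\varepsilon$. Restricting an optimal solution of $G$ to it proves the approximation bound.

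For dominating set and vertex cover, run the phases of the previous proof. In each phase, a host adds to the solution a set of minimum weight that dominates the nodes it processes, or that covers the edges at these nodes. This set can be chosen inside its cluster, which contains the processed nodes and their neighbors. Every node is eventually processed, so the union of the sets is feasible. The part of a fixed optimal solution that lies in a cluster is a valid choice for its host. So the weight added in phase $k$ is at most the weight of the part of the optimal solution in $V_k$. By \eqref{eq:survive}, the expected total is at most $\sum_k(2T)^{-k}\le1+\varepsilon$ times the optimum.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We identify the nodes of the cycle with the integers modulo $n$, and number the two links of every node in the same way. Each node gets an independent \emph{seed}, consisting of its random bits and a uniform ID from $\{1,\dots,n^3\}$. The IDs are distinct with probability at least $1-1/(2n)$. If they are not, the nodes still run the same program, extended arbitrarily where it is undefined. The distribution of the execution is invariant under rotation.

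Let $y_v\in\{0,1\}$ indicate whether $v$ is in the output set. For matching, it indicates whether $v$ is matched to $v+1$. Put $y_v=0$ if $v$ never outputs. The next lemma says that an algorithm with low node-averaged awake complexity is essentially local.

\begin{lemma}\label{lem:local}
Let $4\le b\le n$ and $g=\lfloor\sqrt b/2\rfloor$. Either the expected node-averaged awake complexity is at least $\frac14\lfloor\log_{13}g\rfloor$, or there are bits $\tilde y_v$, each given by the same function of the seeds of $v-b,\dots,v+b$, with $\Pr[\tilde y_v\ne y_v]\le2^{1-g}$.
\end{lemma}
\begin{proof}
For each integer $v$, define intervals of integers as follows. Let $I_0(v)=\{v\}$. If $v$ is awake in round $\tau$, let
\[
I_\tau(v)=I_{\tau-1}(v-1)\cup I_{\tau-1}(v)\cup I_{\tau-1}(v+1),
\]
and otherwise let $I_\tau(v)=I_{\tau-1}(v)$. Two facts follow by induction on $\tau$. First, both endpoints of $I_\tau(v)$ are nondecreasing in $v$. Second, changing the seeds of nodes outside $I_\tau(v)$ changes neither $I_\tau(v)$ nor the state of $v$ after round $\tau$. Hence, for a fixed interval $J$, the seeds in $J$ determine whether $I_\tau(v)\subseteq J$ and, if so, the state of $v$.

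Let $p_\tau(r)=\Pr[I_\tau(0)\subseteq[-r,r]]$, which is nonincreasing in $\tau$. We claim that for integers $r,m\ge1$ with $(3m+1)r\le n$,
\begin{equation}\label{eq:guard}
p_\tau(r)\ge1/2\quad\Longrightarrow\quad p_{\tau+1}((3m+1)r)\ge1-2^{1-m}.
\end{equation}
The nodes $u=3r,6r,\dots,3mr$ have disjoint radius-$r$ balls, so the events $I_\tau(u)\subseteq[u-r,u+r]$ are independent. With probability at least $1-2^{-m}$ one of them occurs, and then
\[
\max I_{\tau+1}(0)\le\max I_\tau(1)\le\max I_\tau(u)\le(3m+1)r.
\]
The same argument on the left proves \eqref{eq:guard}.

Suppose that $p_\tau(g)\ge1/2$ for all $\tau$. Apply \eqref{eq:guard} with $r=m=g$, noting that $(3g+1)g\le b$. It shows that, with probability at least $1-2^{1-g}$, the interval $I_\tau(v)$ never leaves $[v-b,v+b]$. Put $\tilde y_v=y_v$ on this event and $\tilde y_v=0$ otherwise. These bits have the required properties.

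Otherwise, for each $k\ge0$ with $13^k\le g$, there is a first round $\tau_k\ge1$ with $p_{\tau_k}(13^k)<1/2$. If $13^{k+1}\le g$, then \eqref{eq:guard} with $\tau=\tau_k-1$ and $m=4$ gives $p_{\tau_k}(13^{k+1})\ge7/8$, whereas $p_{\tau_{k+1}}(13^{k+1})<1/2$. So with probability at least $3/8$, the interval of node $0$ changes during $(\tau_k,\tau_{k+1}]$, which requires node $0$ to be awake. With probability at least $1/4$, this happens and the IDs are distinct. There are $\lfloor\log_{13}g\rfloor$ such periods, and they are disjoint. The same holds for every node, so some assignment of distinct IDs has expected cost at least $\frac n4\lfloor\log_{13}g\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every node is awake at least once, so we may assume that $T$, respectively $1/\varepsilon$, is large. The notation $o(1)$ refers to this parameter. In each part we choose $b$ and rule out the second alternative of Lemma~\ref{lem:local}.

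\emph{Part 1.} Let $b=\lfloor\sqrt T\rfloor$ and $k=\lfloor T/(4b)\rfloor$. With probability $1-o(1)$, we have $\tilde y_v=y_v$ for all $v\in[-T,T]$. A \emph{block} is a set of $2b$ consecutive nodes. Let $\sigma$ be the probability that a given block contains a node with $\tilde y_v=1$. An MIS of $G^T$ has a node in $[-T,T]$, and $(4+o(1))k$ blocks cover this interval. So $\sigma\ge0.24/k$.

Choose $k$ blocks whose extensions by $b$ nodes on each side are disjoint and lie in $[1,T]$. These blocks behave independently. The probability that at least two of them contain a node with $\tilde y_v=1$ is at least $1-1.24e^{-0.24}-o(1)>0.02$. Two such nodes are within distance $T$. So the algorithm errs with probability at least $0.02-o(1)$, a contradiction.

\emph{Part 2.} Let $b=\lfloor1/(40\varepsilon)\rfloor$, and choose $d\equiv1\pmod6$ with $2b+3\le d\le2b+8$. The triples $(\tilde y_0,\tilde y_1,\tilde y_2)$ and $(\tilde y_d,\tilde y_{d+1},\tilde y_{d+2})$ are independent and identically distributed, so they are equal with probability at least $1/8$. Conditioned on distinct IDs, the corresponding triples of $y$ are equal with probability at least $1/8-o(1)$.

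For dominating set, call $v$ a \emph{defect} if $y_v+y_{v+1}+y_{v+2}\ge2$. For the other three problems, call $v$ a defect if $y_v=y_{v+1}$. The optimum is $n/3$ for dominating set and $n/2$ for the others. Summing $y_v+y_{v+1}+y_{v+2}$, respectively $y_v+y_{v+1}$, over all $v$ shows that a feasible solution with $z$ defects misses the optimum by at least $z/3$.

If none of $0,\dots,d$ is a defect, the output repeats the pattern $001$, respectively $01$, along this stretch. Since $d\equiv1\pmod6$, the two triples then differ. By rotation invariance, the expected number of defects is thus at least $(1/8-o(1))n/(d+1)\ge n/(20b)$. The expected distance from the optimum is at least $n/(60b)>\varepsilon n/2$, a contradiction.
\end{proof}

\section{Conclusion}

With unrestricted messages, sequential locality $T$ implies expected node-averaged awake complexity $O(\log T)$, and no better bound in terms of $T$ is possible. In this setting, the constant bound known for MIS holds for every problem of constant locality. Several questions remain. Our Pruning Lemma relies on sampling, and we do not know whether the same awake bound can be reached deterministically. We also do not know which problems retain a constant bound with $O(\log n)$-bit messages. Finally, it would be useful to combine the optimal average with small worst-case awake complexity and with $T\log^{O(1)}n$ rounds.

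\end{document}
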